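\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Time Complexity of Asynchronous Stochastic\\ Nonconvex Optimization under Integrable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For asynchronous nonconvex optimization with a bounded $p$th moment of the gradient noise, Wu and Luo proved upper and lower time bounds that have the same order in the accuracy but differ by a factor exponential in $q=p/(p-1)$. We remove this factor and extend the upper bound to all uniformly integrable noise. Our method clips each stochastic gradient and needs only the descent inequality in place of smoothness. Over this function class it is asymptotically minimax among all randomized algorithms, for arbitrary worker speeds, and the leading constant equals $2$ for every $p\in(1,2]$. For smooth functions and any number of equal workers we determine the time complexity up to absolute constants. It contains a regime of logarithmic speedup that earlier bounds do not show.
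\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{align}\label{eq:prob}
\min_{x\in\R^d} f(x),
\end{align}
where $f$ may be nonconvex and is accessible only through unbiased stochastic gradients. These are computed by $n$ workers of different speeds and collected by a server. The goal is a point $\hat x$ with $\E\|\nabla f(\hat x)\|\le\eps$, and the cost is wall-clock time. We write $L$ for the smoothness parameter, $\Delta$ for a bound on the initial gap, and $N=L\Delta/\eps^2$. We always assume $N\ge1$.

Asynchronous methods let the server proceed without waiting for slow workers \cite{dutta,koloskova,mishchenko}. Under bounded variance, the optimal order of the time complexity is attained by Rennala SGD \cite{tyurin23,tyurin25}, which collects a batch asynchronously, and by Ringmaster ASGD \cite{ringmaster}, which applies each sufficiently recent gradient on arrival.

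Heavy tails are usually modeled by a bound $\sigma^p$ on the $p$th central moment, with $p\in(1,2]$. Put $q=p/(p-1)$ and $B=(\sigma/\eps)^q$. On one machine, clipped and normalized methods need order $NB$ gradients for fixed $p$, and this order is optimal \cite{zhang,hubler,liu}. Related work treats stronger forms of smoothness \cite{fradin}, weak moment conditions \cite{nekrasova}, and symmetric noise with only a first moment \cite{jakovetic}. Other recent asynchronous methods are studied in \cite{sun,sokolov}.

The closest result is that of Wu and Luo \cite{wuluo}. If worker $i$ needs time $\tau_i$ per gradient, their normalized momentum method RANSGDm finishes in time
\begin{align}\label{eq:wuluo}
\fO\Bigg(N\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(1+\frac{12^qB}{m}\Big)\Bigg).
\end{align}
Here and throughout, \emph{$\fO$, $\Omega$ and $\Theta$ hide absolute constants only}, so we have displayed the dependence on $p$ that comes from their parameter choice. Their lower bound, proved for zero-respecting algorithms, has $184^{-q}$ in place of $12^q$.

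These bounds settle the exponent of $\eps$ for fixed $p$, but leave three questions. First, their noise terms differ by a factor of order $2208^q$, which is largest when the tails are heaviest. Second, they say nothing about integrable noise that has no moment of order $p>1$. Third, when speeds vary over time, a constant factor in the number of gradients can become an arbitrarily large factor in time, so the leading constant matters. Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm]
\item We allow any convex, superlinear, subquadratic moment condition, which covers all uniformly integrable noise. We prove the time bound
\begin{align*}
\fO\Bigg(N\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\inf_{0<\delta<\eps}\Big(\frac{\eps}{\eps-\delta}+\frac{B(\delta)}{m}\Big)\Bigg),
\end{align*}
where $B(\delta)$ is explicit and equals $(\sigma/\delta)^q$ for the $p$th moment. In that case the bound is never worse than (\ref{eq:wuluo}), and the infimum is $\fO(q+B/m)$.
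\item We determine the leading constant. For objectives that satisfy the descent inequality, for every $p\in(1,2]$ and all worker speeds, the minimax time over randomized algorithms is
\begin{align}\label{eq:exact}
(2+o(1))\,\frac{L\Delta\,\sigma^{\frac p{p-1}}}{\eps^{\frac{3p-2}{p-1}}}\Big(\sum_{i=1}^n\frac1{\tau_i}\Big)^{-1}\qquad\text{as }\eps\to0.
\end{align}
The method uses $(2+o(1))NB$ gradients, whereas Theorem~1 of \cite{wuluo} uses $36\cdot12^qNB$. For objectives with a Lipschitz gradient, the optimal constant lies between $1/40$ and $2$ for all $p$.
\item For $n$ workers with equal time $\tau$, a Lipschitz gradient and small $\eps$, we show that the minimax time is
\begin{align}\label{eq:log}
\Theta\bigg(\tau N\Big(1+\frac{q}{\log(1+qn/B)}\Big)\bigg).
\end{align}
The speedup is linear up to $n\approx B/q$ and only logarithmic from there until $n\approx e^qB/q$. For noise with a bounded $u\log(1+u)$ moment, the same formula holds with $q=\sigma/\eps$ and $B=q(e^q-1)$. Linear speedup then ends at time $\tau L\Delta\sigma/\eps^3$, well above $\tau L\Delta/\eps^2$.
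\end{itemize}

\section{Preliminaries}

This section states the assumptions on the objective, the noise and the workers.

\begin{asm}\label{asm:f}
The function $f$ is differentiable, $f(x_0)-\inf f\le\Delta$, and for all $x,y\in\R^d$,
\[
f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2 .
\]
\end{asm}

We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. This is the hypothesis of \cite{wuluo}, and it implies the descent inequality above.

A \emph{moment function} is a strictly convex $C^1$ function $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(0)=\Phi'(0)=0$, $\Phi(u)/u\to\infty$ as $u\to\infty$, and $\Phi(u)/u^2$ is nonincreasing.

\begin{asm}\label{asm:noise}
A query at $x$ returns $G(x;\xi)$ for a fresh independent sample $\xi$. For a moment function $\Phi$ and all $x$, we have $\E\,G(x;\xi)=\nabla f(x)$ and $\E\,\Phi(\|G(x;\xi)-\nabla f(x)\|)\le1$.
\end{asm}

For $\delta>0$, let $B(\delta)$ be the unique positive solution of
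\begin{align}\label{eq:B}
\Phi\big(\delta B(\delta)\big)=B(\delta),
\end{align}
and write $B=B(\eps)$. The solution exists because $\Phi(u)/u$ increases strictly from $0$ to $\infty$. It is continuous and decreasing in $\delta$, and tends to infinity as $\delta\to0$. We use two examples:
\begin{itemize}[leftmargin=1.3cm]
\item[(P)] $\Phi(u)=(u/\sigma)^p$ with $p\in(1,2]$. This is the setting of \cite{wuluo}. Here $q=p/(p-1)$ and $B(\delta)=(\sigma/\delta)^q$.
\item[(Log)] $\Phi(u)=(u/\sigma)\log(1+u/\sigma)$. Here $B(\delta)=(\sigma/\delta)(e^{\sigma/\delta}-1)$. We put $q=\sigma/\eps$ and assume $q\ge2$.
\end{itemize}
We also need Huber's function \cite{huber},
\[
H_\lambda(u)=\int_0^u\min\{v/\lambda,1\}\,{\rm d}v=(u-\lambda)_++\frac{\min\{u,\lambda\}^2}{2\lambda}.
\]

\begin{remark}
Assumption~\ref{asm:noise} holds for some $\Phi$ exactly when the noise norms are uniformly integrable over $x$. This is a form of the de la Vall\'ee Poussin criterion. Given uniform integrability, choose $\lambda_j\ge2^j$ such that the $H_{\lambda_j}$ moment of the noise is at most $2^{-j}$ at every $x$, and take $\Phi=\sum_{j\ge1}H_{\lambda_j}$.
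\end{remark}

We use the fixed computation model \cite{mishchenko} and the universal computation model \cite{tyurin25}. In both, communication takes no time, and computation times do not depend on the samples or the query points.

\begin{asm}\label{asm:fixed}
Worker $i$ computes a stochastic gradient in time at most $\tau_i$, where $0<\tau_1\le\dots\le\tau_n$.
\end{asm}

\begin{asm}\label{asm:universal}
Worker $i$ has a continuous nondecreasing work function $V_i$ with $V_i(0)=0$. A computation ends as soon as $V_i$ has grown by one since its start.
\end{asm}

For these two models we write, respectively,
\[
t(b)=\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(b+m)
\qquad\text{and}\qquad
W(T)=\sum_{i=1}^n\lfloor V_i(T)\rfloor .
\]

\section{The Algorithm and Main Results}\label{sec:main}

Let $\psi_\lambda$ be the projection onto the ball of radius $\lambda$ about the origin. Algorithm~\ref{alg} combines the batch collection of Rennala SGD \cite{tyurin23} with gradient clipping \cite{zhang}, applied to each sample as in the mean estimator of Catoni and Giulini \cite{catoni}. These components are known. Our contribution lies in the parameter choice and the analysis. The algorithm does not need to know the worker speeds in order to run.

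\begin{algorithm}[ht]
\caption{Clipped Rennala SGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, clipping level $\lambda$, stepsize factor $\gamma$, batch size $b$, number of rounds $K$
\STATE \underline{\textbf{server:}} set $k\gets0$, $j\gets0$, $v\gets0$ and send $(x_0,0)$ to every worker
\WHILE{$k<K$}
\STATE wait for a reply $(G,\iota)$ from any worker
\STATE \textbf{if} $\iota=k$ \textbf{then} $v\gets v+\psi_\lambda(G)$ and $j\gets j+1$
\STATE \textbf{if} $j=b$ \textbf{then} $x_{k+1}\gets x_k-\gamma v/(Lb)$, $k\gets k+1$, $j\gets0$, $v\gets0$
\STATE send $(x_k,k)$ to that worker
\ENDWHILE
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$
\STATE \underline{\textbf{worker:}} on receiving $(x,\iota)$, compute $G(x;\xi)$ and reply $(G(x;\xi),\iota)$
\end{algorithmic}
\end{algorithm}

The first theorem applies to every moment function. Its free parameter $\delta$ trades rounds against gradients.

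\begin{thm}\label{thm:general}
Let Assumptions~\ref{asm:f} and~\ref{asm:noise} hold, let $0<\delta<\eps$, and put $z=\delta B(\delta)$ and $\rho=\max\{\eps/2,1/\Phi'(z)\}$. Run Algorithm~\ref{alg} with
\[
\lambda=\max\Big\{64\eps,\;2z-\frac{2\Phi(z)}{\Phi'(z)}\Big\},\qquad \gamma=1,\qquad b=\Big\lceil\frac{5\lambda}{\rho}\Big\rceil,\qquad K=\Big\lceil\frac{2L\Delta}{\eps^2-\rho^2}\Big\rceil .
\]
Then $\E\|\nabla f(\hat x)\|\le\eps$, and
\[
K\le 5N\frac{\eps}{\eps-\delta},\qquad Kb\le100\,NB(\delta)+641K .
\]
\end{thm}

The factor $\eps/(\eps-\delta)$ does not multiply $B(\delta)$. We can therefore take $\delta$ very close to $\eps$, which is essential when $B(\cdot)$ is steep. For the $p$th moment, shorter steps give the optimal leading constant.

\begin{thm}\label{thm:sharp}
Let Assumptions~\ref{asm:f} and~\ref{asm:noise} hold in case (P), and let $b$ be an integer with $1\le b\le B/(800q^2)$. Run Algorithm~\ref{alg} with
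\[
\lambda=\frac{2\eps B}{q},\qquad \gamma=\frac{qb}{2B},\qquad K=\Big\lceil 2N\Big(\frac Bb+800q^2\Big)\Big\rceil .
\]
Then $\E\|\nabla f(\hat x)\|\le\eps$.
\end{thm}

To state the time complexity in the fixed model, define
\[
\kappa_m(\eps)=\inf_{0<\delta<\eps}\Big(\frac{\eps}{\eps-\delta}+\frac{B(\delta)}m\Big).
\]

\begin{cor}\label{cor:fixed}
Under Assumptions~\ref{asm:f}, \ref{asm:noise} and~\ref{asm:fixed}, the algorithm of Theorem~\ref{thm:general} with a suitable $\delta$ finishes in time
\[
\fO\Bigg(N\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\kappa_m(\eps)\Bigg).
\]
In cases (P) and (Log),
\begin{align}\label{eq:kappa}
\kappa_m(\eps)=\Theta\Big(1+\frac q{\log(1+qm/B)}\Big)\qquad\text{and}\qquad \kappa_m(\eps)=\fO\Big(q+\frac Bm\Big).
\end{align}
\end{cor}

In case (P), the choice $\delta=\eps/2$ gives $\kappa_m(\eps)\le2+2^qB/m$. Hence Corollary~\ref{cor:fixed} implies (\ref{eq:wuluo}) for all parameter values. For the universal model we have the following bounds.

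\begin{cor}\label{cor:universal}
Under Assumption~\ref{asm:universal}, Algorithm~\ref{alg} finishes by time $T_K$, where $T_0=0$ and
\[
T_k=\min\Big\{T\ge T_{k-1}:\ \sum_{i=1}^n\Big\lfloor\frac{V_i(T)-V_i(T_{k-1})}2\Big\rfloor\ge b\Big\}.
\]
It also finishes by any time $T$ with $W(T)\ge K(b+n)$. In case (P) with $n\le B/(10^7q^2)$, the batch size $b=\lceil\sqrt{nB}/q\rceil$ is allowed in Theorem~\ref{thm:sharp} and gives
\begin{align}\label{eq:work}
K(b+n)\le2NB\Big(1+\fO\big(q\sqrt{n/B}\big)\Big).
\end{align}
\end{cor}

RANSGDm moves the iterate after every accepted gradient. For smooth objectives, our guarantees also hold for this protocol.

\begin{prop}\label{prop:immediate}
Take the assumptions and parameters of Theorem~\ref{thm:general} or~\ref{thm:sharp}, with $b\ge2$, and let $f$ be $L$-smooth. For a delay threshold $R\in\mathbb N$, consider
\[
x_{k+1}=x_k-\frac{\gamma}{L(b+2R)}\,\psi_\lambda\big(G(x_{\iota_k};\xi_k)\big),\qquad k-R<\iota_k\le k,
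\]
where the indices $\iota_k\ge0$ are independent of the samples. After $K(b+2R)$ updates, a uniformly chosen query point $\hat x=x_{\iota_k}$ satisfies $\E\|\nabla f(\hat x)\|\le\eps$.
\end{prop}

\begin{remark}
In case (P), Proposition~\ref{prop:immediate} with $\delta=(1-1/q)\eps$ needs $\fO(N(B+qR))$ updates. By (\ref{eq:work}) with $2R$ in place of $n$, it needs $(2+o(1))NB$ updates when $R=o(B/q^2)$. This is smaller than the count in \cite[Theorem~1]{wuluo} by a factor of $18\cdot12^q$, which exceeds $5\cdot10^7$ at $p=1.2$. For $p=2$ and one worker, the constant $2$ already follows from the standard analysis of SGD \cite{ghadimi}, whose tightness for SGD itself is studied in \cite{drori}.
\end{remark}

\section{The Complexity Analysis}

We outline the argument here and give the proofs in Appendix~\ref{app:upper}. Fix a vector $g$ and an integrable noise vector $\zeta$ with mean zero. Put $r=\|g\|$ and
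\[
\bar g=\E\,\psi_\lambda(g+\zeta),\qquad \nu=\E\|\psi_\lambda(g+\zeta)-\bar g\|^2,\qquad
P=\inner g{\bar g}-\frac\gamma2\Big(\|\bar g\|^2+\frac\nu b\Big).
\]
We write $P(x)$ when $g=\nabla f(x)$ and $\zeta=G(x;\xi)-\nabla f(x)$. It suffices to bound $P$ from below by an affine function of $r$.

\begin{lem}\label{lem:descent}
Let Assumption~\ref{asm:f} hold. Suppose $P(x)\ge c_0+c_1(\|\nabla f(x)\|-\eps)$ for all $x$, with $c_0,c_1>0$. If $K\ge L\Delta/(\gamma c_0)$, then $\E\|\nabla f(\hat x)\|\le\eps$.
\end{lem}

We split the Huber moment of the noise into its two parts:
\[
A=\E(\|\zeta\|-\lambda)_+,\qquad U=\frac{\E\min\{\|\zeta\|,\lambda\}^2}{2\lambda},\qquad A+U=\E H_\lambda(\|\zeta\|).
\]
The first part governs the bias of clipping and the second its variance.

\begin{lem}\label{lem:small}
If $r\le\lambda/4$, then $\|\bar g-g\|\le A+2rU/\lambda$ and $\nu\le2\lambda(1+r/\lambda)^2U$.
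\end{lem}

A tangent line of $\Phi$ bounds both parts at once.

\begin{lem}\label{lem:huber}
If $\E\Phi(\|\zeta\|)\le1$, $z>0$ and $\lambda\ge2z-2\Phi(z)/\Phi'(z)$, then $A+U\le1/\Phi'(z)$.
\end{lem}

Large gradients are handled separately.

\begin{lem}\label{lem:large}
Suppose $A+U\le\eps$, $\lambda\ge64\eps$ and $\gamma\le\min\{1,b\eps/\lambda\}$. If $r\ge16\eps$, then $P\ge2\eps r$.
\end{lem}

With the parameters of Theorem~\ref{thm:general}, Lemmas~\ref{lem:small} and~\ref{lem:huber} give $P\ge(r^2-\rho^2)/2$ for $r\le16\eps$, and the theorem follows. With the parameters of Theorem~\ref{thm:sharp}, the main part of $P$ is $r^2-rA-\eps U$. The next lemma bounds it with no loss at $r=\eps$.

\begin{lem}\label{lem:tangent}
If $\E\|\zeta\|^p\le\sigma^p$, $B=(\sigma/\eps)^q$ and $\lambda=2\eps B/q$, then for every $r\ge0$,
\[
r^2-rA-\eps U\ge\frac{\eps^2}q+\Big(1+\frac2q\Big)\eps(r-\eps).
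\]
\end{lem}

\paragraph{Discussion}
The usual analysis of clipping bounds the bias and the variance by two separate uses of the moment condition. Any constant lost in the bias is then raised to a power of order $q$. In the analysis of normalized steps \cite{hubler,wuluo}, the factor $2$ in front of the gradient error has the same effect. Our argument uses the moment condition once: noise that produces nearly the largest possible bias has almost no moment left to produce variance. In Theorem~\ref{thm:sharp} the remaining margin is only $\eps^2/q$, but the stepsize per gradient is $q/(2LB)$. Their product $\eps^2/(2LB)$ explains why the leading constant does not depend on $p$.

\section{The Lower Complexity Bounds}\label{sec:lower}

Our lower bounds do not require the algorithm to be zero-respecting.

\begin{dfn}\label{dfn:alg}
An algorithm may hand a query point to any idle worker at any time. Its decisions are measurable functions of a random seed and the replies received so far. Worker $i$ replies after time exactly $\tau_i$ in the fixed model, and after one unit of work in the universal model. The algorithm knows $d$, $L$, $\Delta$, $\Phi$, $\eps$ and the speeds, and starts from $x_0=0$. It \emph{solves} a class of instances in time $T$ if its output at time $T$ satisfies $\E\|\nabla f(\hat x)\|\le\eps$ on every instance of the class, in every dimension.
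\end{dfn}

Let $\mathcal C$ be the class of pairs $(f,G)$ that satisfy Assumptions~\ref{asm:f} and~\ref{asm:noise}. Let $\mathcal C_{\rm sm}\subset\mathcal C$ consist of those with $L$-smooth $f$. The proofs for this section are in Appendix~\ref{app:lower}.

\subsection{The Fixed Computation Model}

\begin{thm}\label{thm:lower-fixed}
There are absolute constants $c,C>0$ with the following property. Let $0<\theta\le1/8$, $\Phi(2\eps)\le\theta$ and $N\ge C\log(1/\theta)$, and put $\bar\eps=\eps/(1-\theta)^3$. If an algorithm solves $\mathcal C_{\rm sm}$ in time $T$, then for every $\delta\in(0,\bar\eps]$,
\[
T\ge cN\min\Big\{t\big(B(\delta)\big),\ \frac{\tau_1\bar\eps}{\bar\eps-\delta}\Big\}.
\]
In particular $T\ge cN\,t(B(\bar\eps))$. If all $\tau_i$ equal $\tau$, then $T\ge(c/2)\,\tau N\kappa_n(\bar\eps)$.
\end{thm}

For fixed $L$, $\Delta$ and $\Phi$, we may let $\theta\to0$ as $\eps\to0$. So for equal workers and every moment function, Corollary~\ref{cor:fixed} is optimal up to an absolute constant and a factor $1+o(1)$ in the accuracy. In our two examples the latter factor can be absorbed.

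\begin{cor}\label{cor:tight}
Consider case (P) with $\eps\le\sigma/(16q)$, or case (Log) with $\eps\le\sigma/8$. Let $N\ge C'\log q$ for a large absolute constant $C'$, and let $T^\star$ be the minimax time for either $\mathcal C$ or $\mathcal C_{\rm sm}$.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary speeds, $T^\star=\Omega(N\,t(B))$ and $T^\star=\fO(Nq\,t(B/q))$. These bounds differ by a factor $\fO(q)$. If $n\le B/q$, they give $T^\star=\Theta(NB/\sum_{i=1}^n\tau_i^{-1})$.
\item If all $\tau_i$ equal $\tau$, then $T^\star$ is given by (\ref{eq:log}) for every $n$.
\end{enumerate}
\end{cor}

No expression $\tau N(c_1+c_2/n)$, with $c_1,c_2$ independent of $n$, describes $T^\star$ up to absolute constants. Large $n$ forces $c_1=\Theta(1)$, and $n=1$ forces $c_2=\Theta(B)$. At $n\approx B$, however, the true value has order $\tau Nq/\log q$.

The hard instance is a sum of two chain functions. The first has gradient about $\delta$ and is hidden by rare events. The second is noiseless, has gradient about $\sqrt{\eps^2-\delta^2}$, and is longer. An algorithm must reach the end of at least one of them. Table~\ref{tab} compares the resulting bounds with those of \cite{wuluo}.

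\begin{table}[ht]
\centering
\caption{Time complexity with $n$ equal workers, in units of $\tau L\Delta/\eps^2$. Only absolute constants are hidden.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Result & Time & Noise & Algorithms\\
\midrule
Upper bound \cite{wuluo} & $\fO(1+12^qB/n)$ & (P) & RANSGDm\\
Lower bound \cite{wuluo} & $\Omega(1+184^{-q}B/n)$ & (P) & zero-respecting\\
Corollary~\ref{cor:tight} & $\Theta\big(1+q/\log(1+qn/B)\big)$ & (P) & all randomized\\
Corollary~\ref{cor:tight} & $\Theta\big(1+(\sigma/\eps)/\log(1+ne^{-\sigma/\eps})\big)$ & (Log) & all randomized\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Universal Computation Model}

The next theorem shows that the leading constant in (\ref{eq:work}) cannot be improved on $\mathcal C$.

\begin{thm}\label{thm:lower-universal}
Consider case (P) and let $0<\varrho<1$. There is $C(p,\varrho)$ such that the following hold for all $n$ and all work functions whenever $\min\{N,\sigma/\eps\}\ge C(p,\varrho)$.
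\begin{enumerate}[label=(\alph*)]
\item If an algorithm solves $\mathcal C_{\rm sm}$ in time $T$, then $W(T)\ge NB/40$.
\item If an algorithm solves $\mathcal C$ in time $T$, then $W(T)\ge(2-\varrho)NB$.
\end{enumerate}
\end{thm}

Together with Corollary~\ref{cor:universal}, this shows that the work needed to solve $\mathcal C$ is $(2+o(1))NB$, for fixed $p$, as $N,B\to\infty$ with $n=o(B)$. In the fixed model $V_i(T)=T/\tau_i$, so $W(T)$ is within $n$ of $T\sum_i\tau_i^{-1}$. This proves (\ref{eq:exact}).

\section{Conclusion}

Clipping individual gradients at the level given by a tangent of the moment function yields time bounds with absolute constants for all uniformly integrable noise. Under a $p$th moment bound and the descent inequality, it also attains the exact asymptotic minimax time.

Two gaps remain. For objectives with a Lipschitz gradient, we have located the leading constant only within $[1/40,2]$. For more than $B/q$ workers of unequal speeds, our bounds can differ by a factor of up to $\fO(q)$.

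\begin{thebibliography}{99}
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{catoni} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308, 2018.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{dutta} S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar. Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD. In \emph{AISTATS}, 2018.
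\bibitem{fradin} A. Fradin, A. Sadiev, L. Condat, and P. Richt\'arik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.
\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.
\bibitem{hubler} F. H\"ubler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. In \emph{AISTATS}, 2025.
\bibitem{jakovetic} D. Jakoveti\'c, D. Bajovi\'c, A. K. Sahu, S. Kar, N. Milo\v{s}evi\'c, and D. Stamenkovi\'c. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. \emph{SIAM Journal on Optimization}, 33(2):394--423, 2023.
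\bibitem{koloskova} A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In \emph{NeurIPS}, 2022.
\bibitem{liu} Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. In \emph{ICLR}, 2025.
\bibitem{ringmaster} A. Maranjyan, A. Tyurin, and P. Richt\'arik. Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. In \emph{ICML}, 2025.
\bibitem{mishchenko} K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In \emph{NeurIPS}, 2022.
\bibitem{nekrasova} A. Nekrasova, M. Sidorov, S. Chezhegov, A. Gasnikov, M. Preobrazhenskaia, I. Preobrazhensky, and E. Gorbunov. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
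\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4):451--463, 1994.
\bibitem{sokolov} I. Sokolov, A. Tyurin, and P. Richt\'arik. Rennala NSGD: Asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.
\bibitem{sun} J. Sun, D. Yao, X. Gong, T. Rabbani, M. Zaheer, and T. Li. Asynchronous heavy-tailed optimization. arXiv:2602.18002, 2026.
\bibitem{tyurin25} A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. In \emph{ICLR}, 2025.
\bibitem{tyurin23} A. Tyurin and P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In \emph{NeurIPS}, 2023.
\bibitem{wuluo} Y. Wu and L. Luo. Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379, 2026.
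\bibitem{zhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{The Proofs for Results in Section~\ref{sec:main}}\label{app:upper}

We write $\psi=\psi_\lambda$. As a projection onto a convex set, it satisfies
\begin{align}\label{eq:firm}
\inner{\psi(y)-\psi(y')}{y-y'}\ge\|\psi(y)-\psi(y')\|^2 .
\end{align}
In particular, it is monotone and $1$-Lipschitz.

\subsection{The Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Given $x_k$, the $b$ accepted gradients of round $k$ are independent copies of $G(x_k;\xi)$. The average of their clipped values has mean $\bar g$ and second moment $\|\bar g\|^2+\nu/b$. Assumption~\ref{asm:f} gives
\[
\E[f(x_k)-f(x_{k+1})\mid x_k]\ge\frac\gamma LP(x_k).
\]
The iterates lie in a bounded set, on which $f$ and $\nabla f$ are bounded by Assumption~\ref{asm:f}. Taking expectations and averaging over $k$, we get
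\[
c_0\ge\frac{L\Delta}{\gamma K}\ge c_0+c_1\big(\E\|\nabla f(\hat x)\|-\eps\big).\qedhere
\]
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:small}}
\begin{proof}
Let $u=\|\zeta\|$. Then
\[
\|g+\zeta-\psi(g+\zeta)\|\le(u+r-\lambda)_+\le(u-\lambda)_++\frac{r\min\{u,\lambda\}^2}{\lambda^2}.
\]
The last step is an equality for $u\ge\lambda$. For $u<\lambda$ it follows from $r(1-u^2/\lambda^2)\le2r(1-u/\lambda)\le\lambda-u$. Taking expectations gives the bound on the bias. Since $\psi(g)=g$, we also have
\[
\|\psi(g+\zeta)-g\|\le\min\{u,\lambda+r\}\le(1+r/\lambda)\min\{u,\lambda\}.
\]
The second claim follows because $\nu\le\E\|\psi(g+\zeta)-g\|^2$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:huber}}
\begin{proof}
Since $H_\lambda$ is nonincreasing in $\lambda$, we may take $\lambda=2z-2\Phi(z)/\Phi'(z)$, which is positive by strict convexity. For $u\ge\lambda$, convexity gives
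\[
\Phi(u)\ge\Phi(z)+\Phi'(z)(u-z)=\Phi'(z)(u-\lambda/2)=\Phi'(z)H_\lambda(u).
\]
For $u<\lambda$ we have $\Phi(u)\ge(u/\lambda)^2\Phi(\lambda)\ge\Phi'(z)u^2/(2\lambda)=\Phi'(z)H_\lambda(u)$. Now take expectations.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:large}}
\begin{proof}
Let $D=\psi(g+\zeta)-\psi(\zeta)$ and $S=\inner g{\E D}$. By (\ref{eq:firm}), $\E\|D\|^2\le S$. Since $\E\zeta=0$, we have $\|\E\psi(\zeta)\|\le A$, and so $\inner g{\bar g}\ge S-\eps r$.

Let $\bar D$ and $\bar\psi$ be the averages of $D$ and $\psi(\zeta)$ over $b$ independent copies of $\zeta$. Then $\E\|\bar D\|^2\le S$ and
\[
\gamma\,\E\|\bar\psi\|^2\le\gamma\Big(A^2+\frac{2\lambda U}b\Big)\le\eps A+2\eps U\le2\eps^2 .
\]
Using $\|y+y'\|^2\le\frac32\|y\|^2+3\|y'\|^2$, we obtain
\[
P=\inner g{\bar g}-\frac\gamma2\E\|\bar D+\bar\psi\|^2\ge\frac S4-\eps r-3\eps^2 .
\]
Let $e=g/r$. Monotonicity of $\psi$ and Lemma~\ref{lem:small}, applied to the vector $16\eps e$, give
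\[
\frac Sr\ge\inner e{\E\psi(16\eps e+\zeta)}-A\ge16\eps-(A+U/2)-A\ge14\eps .
\]
Hence $P\ge\frac52\eps r-3\eps^2\ge2\eps r$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:tangent}}
\begin{proof}
By homogeneity, assume $\eps=1$. Then $\sigma^p=B^{p-1}$, so $B\,\E(\|\zeta\|/B)^p\le1$. Define
\[
\varphi_r(w)=r\Big(w-\frac2q\Big)_++\frac q4\min\Big\{w,\frac2q\Big\}^2,\qquad
Q(r)=\frac1p+\Big(1-\frac2q\Big)(r-1)+(r-1)^2 .
\]
We have $rA+U=B\,\E\varphi_r(\|\zeta\|/B)$ and $r^2-Q(r)=1/q+(1+2/q)(r-1)$. It therefore suffices to prove $\varphi_r(w)\le Q(r)w^p$ for all $r,w\ge0$.

The ratio $\varphi_r(w)/w^p$ is nondecreasing on $(0,2/q]$, so we may assume $w\ge2/q$. The function $\varphi_r(w)$ is nondecreasing in $r$, and $Q$ is minimized at $1/2+1/q$, so we may also assume $r\ge1/2+1/q$.

Now $\varphi_r(w)=r(w-c/q)$ with $c=(2r-1)/r>0$. Young's inequality gives $w\le c^{1-p}w^p/p+c/q$. Concavity of $y\mapsto y^{p-1}$ gives $c^{1-p}\le1+(p-1)(1/c-1)$. Therefore
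\[
\frac{\varphi_r(w)}{w^p}\le\frac1p\Big(r+(p-1)\frac{r(1-r)}{2r-1}\Big)
=\frac1p+\Big(1-\frac2q\Big)(r-1)+\frac{(r-1)^2}{q(2r-1)}\le Q(r),
\]
where the last step uses $q(2r-1)\ge2$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:general}}
\begin{proof}
Define $\tilde q\in(1,\infty)$ by $z/\tilde q=z-\Phi(z)/\Phi'(z)$. Equation (\ref{eq:B}) says $\Phi(z)=z/\delta$, so $1/\Phi'(z)=\delta(1-1/\tilde q)$ and $\rho<\eps$. Lemma~\ref{lem:huber} gives $A+U\le\rho$ at every point.

Suppose $r\le16\eps$, so that $r\le\lambda/4$. By Lemma~\ref{lem:small} and the choice of $b$,
\[
\|\bar g-g\|^2\le\Big(\rho-\frac U2\Big)^2\le\rho^2-\frac34\rho U,\qquad
\frac\nu b\le\frac{25\lambda U}{8b}\le\frac58\rho U .
\]
Completing the square, as in the analysis of biased SGD \cite{ajalloeian}, we get
\[
P=\frac12\Big(r^2-\|\bar g-g\|^2-\frac\nu b\Big)\ge\frac{r^2-\rho^2}2\ge\frac{\eps^2-\rho^2}2+\eps(r-\eps).
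\]
For $r\ge16\eps$, the last expression is at most $\eps r$, so it bounds $P$ from below by Lemma~\ref{lem:large}. Lemma~\ref{lem:descent} with $c_0=(\eps^2-\rho^2)/2$ proves the accuracy claim.

Let $s=\eps/(\eps-\delta)$. The number $\eps-\delta(1-1/\tilde q)$ is at least $\eps/s$ and at least $\eps/\tilde q$. Hence $\eps-\rho\ge\eps/(2\min\{s,\tilde q\})$, and
\[
K\le1+4N\min\{s,\tilde q\}\le5N\min\{s,\tilde q\}.
\]
Finally $b\le1+10\lambda/\eps\le641+20B(\delta)/\tilde q$, which gives the bound on $Kb$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Rescale so that $\eps=L=1$. The condition on $b$ gives $\lambda\ge64$ and $\gamma=b/\lambda\le1$. Lemma~\ref{lem:tangent} at $r=1$ gives $A+U\le1$.

For $r\le16$, Lemma~\ref{lem:small} gives $\|\bar g\|\le17$ and
\begin{align*}
P&\ge r^2-r\Big(A+\frac{2rU}\lambda\Big)-\Big(1+\frac{3r}\lambda\Big)U-\frac{17^2b}{2\lambda}\\
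&\ge r^2-rA-U-\frac{800b}\lambda
\ \ge\ \frac{1-y}q+\Big(1+\frac2q\Big)(r-1),
\end{align*}
where $y=400q^2b/B\le1/2$ and the last step is Lemma~\ref{lem:tangent}. For $r\ge16$, the final expression is at most $2r$, so it bounds $P$ from below by Lemma~\ref{lem:large}. Lemma~\ref{lem:descent} applies because
\[
\frac{Nq}{\gamma(1-y)}=\frac{2NB}{b(1-y)}\le\frac{2NB(1+2y)}b\le K.\qedhere
\]
\end{proof}

\subsection{The Proof of Corollary~\ref{cor:fixed}}
\begin{proof}
We use the counting argument of \cite{tyurin23}. In each round, only the first reply of a worker can be rejected. If a round is still open after time $u$, worker $i$ has contributed at least $u/\tau_i-2$ accepted gradients. Summing over $i\le m$ for the minimizing $m$ shows that a round lasts at most $2t(b)$. The total time is at most
\[
2\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(Kb+Km).
\]
The first claim follows from Theorem~\ref{thm:general} by optimizing over $\delta$.

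For (\ref{eq:kappa}), write $\delta=(1-1/s)\eps$ with $s>1$. In both examples,
\begin{align}\label{eq:growth}
B(\delta)\ge Be^{q/s}\quad(s>1),\qquad B(\delta)\le3Be^{2q/s}\quad(s\ge2).
\end{align}
In case (P), this follows from $-\log(1-1/s)\ge1/s$, and $-\log(1-1/s)\le2/s$ for $s\ge2$. In case (Log), it follows from $\sigma/\delta\ge q+q/s$, from $\sigma/\delta\le q+2q/s\le2q$ for $s\ge2$, and from $2e^q\le3(e^q-1)$.

Taking $s=q$ gives $\kappa_m(\eps)=\fO(q+B/m)$. Next let $y=qm/B$ and $s_0=q/\log(1+y)$. Recall that $y/(1+y)\le\log(1+y)\le y/\sqrt{1+y}$. For $s=2+4s_0$, (\ref{eq:growth}) gives $B(\delta)/m\le3q\sqrt{1+y}/y\le3s_0$. For $s\le s_0$, it gives $B(\delta)/m\ge q(1+y)/y\ge s_0$. Thus $\max\{1,s_0\}\le\kappa_m(\eps)\le2+7s_0$.
\end{proof}

\subsection{The Proof of Corollary~\ref{cor:universal}}
\begin{proof}
While one round stays open, a worker that performs $w$ units of work contributes at least $(\lfloor w\rfloor-1)_+\ge\lfloor w/2\rfloor$ accepted gradients. By induction, $k$ rounds are complete at time $T_k$.

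Workers are never idle, so an unfinished run has received $W(T)$ replies by time $T$. Each round uses $b$ accepted replies and at most $n$ rejected ones. An unfinished run therefore has $W(T)<K(b+n)$.

Under the condition on $n$ we have $b\le2\sqrt{nB}/q\le B/(800q^2)$, and
\[
K(b+n)\le2NB\Big(1+\frac{801q^2b}B\Big)\Big(1+\frac nb\Big).
\]
Both $q^2b/B$ and $n/b$ are at most $2q\sqrt{n/B}\le1$, which gives (\ref{eq:work}).
\end{proof}

\subsection{The Proof of Proposition~\ref{prop:immediate}}
\begin{proof}
Rescale so that $L=1$, condition on the indices $\iota_k$, and put $\eta=\gamma/(b+2R)$. Let $\bar g_k$ and $\nu_k$ be the conditional mean and variance of the $k$th clipped gradient. Let $S_1=\sum_k\E\|\bar g_k\|^2$ and $S_2=\sum_k\E\nu_k$.

The difference $x_k-x_{\iota_k}$ is a sum of fewer than $R$ updates, and each update occurs in fewer than $R$ such differences. Split each update into its conditional mean and a martingale difference. The Cauchy--Schwarz inequality for the former and orthogonality for the latter give
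\[
\Big(\sum_k\E\|x_k-x_{\iota_k}\|^2\Big)^{1/2}\le\eta\big(R\sqrt{S_1}+\sqrt{RS_2}\big).
\]
Sum the descent inequalities and use $\|\nabla f(x_k)-\nabla f(x_{\iota_k})\|\le\|x_k-x_{\iota_k}\|$ to get
\[
\frac\Delta\eta\ge\sum_k\E\inner{\nabla f(x_{\iota_k})}{\bar g_k}-\frac\eta2(S_1+S_2)-\eta RS_1-\eta\sqrt{RS_1S_2}.
\]
Insert $\sqrt{RS_1S_2}\le bS_1/4+RS_2/b$. The total coefficient of $S_2$ becomes $\gamma/(2b)$. That of $S_1$ is at most $\gamma/2$, since $b\ge2$. Hence $\sum_k\E P(x_{\iota_k})\le(b+2R)\Delta/\gamma$. The affine lower bounds on $P$ from the proofs of the two theorems finish the argument as in Lemma~\ref{lem:descent}.
\end{proof}

\section{The Proofs for Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Preliminaries for Lower Bound Analysis}

We hide part of the gradient behind a rare event, following \cite{arjevani,zhang}. We call $\xi$ below the \emph{gate}, and say that it is open if $\xi=1$.

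\begin{lem}\label{lem:gate}
Suppose $\Phi(\delta)\le\theta<1$ and $\|h(x)\|\le(1-\theta)\delta$ for all $x$. Then $\pi=(1-\theta)/B(\delta)$ lies in $(0,1)$, and
\[
G(x;\xi)=\nabla f(x)+(\xi/\pi-1)h(x),\qquad \xi\sim{\rm Bernoulli}(\pi),
\]
satisfies Assumption~\ref{asm:noise}.
\end{lem}
\begin{proof}
Since $\Phi(u)/u$ is increasing and $\Phi(\delta)<1$, we have $B(\delta)>1$. The estimator is unbiased. Its $\Phi$ moment is at most $\Phi(\delta)+\pi\Phi(\delta B(\delta))\le\theta+\pi B(\delta)=1$.
\end{proof}

To handle arbitrary algorithms, we assign a finite set $\fV$ of labels to distinct coordinates of $\R^d$ uniformly at random. We write $x_v$ for the coordinate with label $v$, and $e_v$ for its unit vector.

A \emph{simulation} is a process that discloses the positions of labels one by one and produces points of $\R^d$. Each of its steps may depend only on the positions already disclosed and on randomness independent of the assignment. Given $R',\beta'>0$, a point $x$ is \emph{blind} if $\|x\|\ge R'$, or if $|x_v|\le\beta'$ for every label that is undisclosed when $x$ is produced.

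\begin{lem}\label{lem:blind}
If a simulation produces at most $M$ points, then all of them are blind with probability at least $1-M|\fV|(R'/\beta')^2/(d-|\fV|)$.
\end{lem}
\begin{proof}
A point of norm less than $R'$ has at most $(R'/\beta')^2$ coordinates larger than $\beta'$ in absolute value. Given the past, each undisclosed label is uniform on at least $d-|\fV|$ positions. Apply a union bound.
\end{proof}

Our smooth instance modifies the chain of Carmon et al.\ \cite{carmon}. The change makes the upper bound on the newly revealed partial derivative equal to the lower bound on the gradient norm. Any constant ratio between the two would cost a factor exponential in $q$.

Let $0<\beta\le1/100$. Let $\Psi$ vanish on $(-\infty,\beta]$, and let $\Psi'$ be the symmetric tent function on $[\beta,1]$ with integral one. Let $\Upsilon(u)=\int_{-\infty}^u\min\{1,(5-4|w|)_+\}\,{\rm d}w$. With $y_0=1$, define
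\[
Z(y)=\sum_{j=1}^K\big[\Psi(-y_{j-1})\Upsilon(-y_j)-\Psi(y_{j-1})\Upsilon(y_j)\big],\qquad y\in\R^K .
\]
Put $Z^{(j)}(y)=Z(y_1,\dots,y_j,0,\dots,0)$, with $Z^{(j)}=Z$ for $j\ge K$.

\begin{lem}\label{lem:chain}
The function $Z$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is $17.3$-smooth, its gradient is bounded, $Z(0)\le0$, and $|Z|\le9K/4$.
\item If $|y_K|<1$, then some index $j$ has $|y_j|<1$ and $\partial_jZ(y)\le-1$.
\item Suppose $|y_i|\le\beta$ for all $i>j$. Then $Z^{(j+1)}$ and $Z$ have the same value and gradient at $y$. Moreover, $|Z(y)-Z^{(j)}(y)|\le\beta$ and $\|\nabla Z(y)-\nabla Z^{(j)}(y)\|\le1+3\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $0\le\Psi\le1$, $0\le\Psi'\le2.03$, $0\le\Upsilon\le9/4$ and $0\le\Upsilon'\le1$. The functions $\Psi'$ and $\Upsilon'$ are Lipschitz with constants $4.09$ and $4$. At most one of $\Psi(u)$ and $\Psi(-u)$ is nonzero, and
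\[
\partial_jZ(y)=-\Psi(|y_{j-1}|)\Upsilon'(y_j)-\Psi'(y_j)\Upsilon(y_{j+1})-\Psi'(-y_j)\Upsilon(-y_{j+1}),
\]
where the last two terms are absent for $j=K$. Almost everywhere, the Hessian has absolute row sums at most $4+4.09\cdot9/4+2\cdot2.03<17.3$. This gives (a).

For (b), take the first $j$ with $|y_j|<1$. The first term of $\partial_jZ$ is $-1$ and the others are nonpositive.

For (c), the summands of $Z$ with index above $j+1$ vanish at $y$ together with their gradients. Passing from $Z^{(j+1)}$ to $Z^{(j)}$ removes a partial derivative of size at most $1$. It changes the value by at most $\beta$, changes $\partial_j$ by at most $2.03\beta$, and leaves the other partial derivatives unchanged.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower-fixed}}\label{app:fixed}
\begin{proof}
Note that $\bar\eps\le1.5\eps$. Put
\[
a_1=(1-\theta)^2\delta,\qquad a_2=(1-\theta)^2\sqrt{\bar\eps^2-\delta^2},\qquad K_l=\Big\lfloor\frac{L\Delta}{80a_l^2}\Big\rfloor\quad(l=1,2).
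\]
If $\delta=\bar\eps$, omit the second chain throughout. We have $\sqrt{a_1^2+a_2^2}=\eps/(1-\theta)$. For large $C$, we also have $K_1\ge N/360$ and $K_2\ge N\bar\eps/(720(\bar\eps-\delta))$.

\paragraph{Part I: The Function Class.}
The labels are the pairs $(l,j)$ with $j\in[K_l]$. Let $Z_l$ be the chain of length $K_l$, and set
\[
y_{l,j}=\frac{L\,x_{(l,j)}}{17.5\,a_l},\qquad f_0(x)=\sum_{l=1}^2\frac{17.5\,a_l^2}LZ_l(y_l).
\]
Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Choose a smooth convex $\phi$ with $\phi=0$ on $[0,1]$ and $\phi'=1$ on $[2,\infty)$. With $\Gamma=\sup\|\nabla f_0\|+3\eps$, define
\[
f(x)=\chi(\|x\|/R)f_0(x)+\Gamma R\,\phi(\|x\|/R).
\]
Below, $o(1)$ refers to $R\to\infty$ and is uniform in $x$ and $d$. Since $f_0$ and its gradient are bounded, $f$ is $(17.3L/17.5+o(1))$-smooth, and hence $L$-smooth for large $R$. Also
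\begin{align}\label{eq:gap}
f(0)-\inf f\le39.5\,(a_1^2K_1+a_2^2K_2)/L\le\Delta .
\end{align}

If $\|x\|\ge2R$, then $\|\nabla f(x)\|\ge3\eps-o(1)$. Suppose instead that $\|x\|<2R$ and $|y_{l,K_l}|<1$ for both chains. Lemma~\ref{lem:chain}(b) gives a coordinate in chain $l$ with $|y_{l,j}|<1$ at which the partial derivative of $f_0$ is at most $-a_l$. The radial term changes this derivative by at most $\Gamma|x_{(l,j)}|/R=o(1)$. So for large $R$, in both situations,
\begin{align}\label{eq:big}
\|\nabla f(x)\|\ge\frac{(1-\theta/4)\eps}{1-\theta}.
\end{align}

\paragraph{Part II: The Oracle Class.}
Let $j_l$ be the largest index with $|y_{l,j_l}|>\beta$, or $0$ if there is none. Let $f^{(i,j)}$ be defined like $f$, with $Z_1^{(i)}$ and $Z_2^{(j)}$ in place of $Z_1$ and $Z_2$. By Lemma~\ref{lem:chain}(c), $\nabla f(x)=\nabla f^{(j_1+1,j_2+1)}(x)$, and
\[
h(x)=\nabla f(x)-\nabla f^{(j_1,j_2+1)}(x)
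\]
has norm at most $a_1(1+3\beta)+o(1)$. With $\beta=\theta/100$ and large $R$, this is at most $(1-\theta)\delta$. Lemma~\ref{lem:gate} gives the admissible oracle
\begin{align}\label{eq:oracle}
G(x;\xi)=\Big(1-\frac\xi\pi\Big)\nabla f^{(j_1,j_2+1)}(x)+\frac\xi\pi\nabla f^{(j_1+1,j_2+1)}(x),\qquad\pi\le\frac1{B(\delta)}.
\end{align}

Consider the simulation that runs the algorithm and replies by (\ref{eq:oracle}), but computes $j_1,j_2$ only from the labels disclosed when the query was issued. When a reply is delivered, the simulation discloses $(2,j_2+1)$, and it discloses $(1,j_1+1)$ if the gate is open. The disclosed labels form an initial segment of each chain.

Take $R'=3R$ and $\beta'=17.5\beta\min_la_l/L$. On a blind query, the simulated reply equals the true one. At most $\sum_i\lfloor T/\tau_i\rfloor+n+1$ points are produced, including the output. By Lemma~\ref{lem:blind}, for large $d$ and with probability at least $1-\theta/4$, all of them are blind and the two runs coincide.

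\paragraph{Part III: The Time Complexity.}
In the simulation, a label can be disclosed only by a query issued after its predecessor was disclosed. So the last label of the second chain stays hidden if $T<K_2\tau_1$.

For the first chain we argue as in \cite{tyurin23}. Let $u=t(B(\delta))/4$. We claim that $\sum_i\lfloor u/\tau_i\rfloor<B(\delta)/2$. Otherwise, the number $m$ of workers with $\tau_i\le u$ is positive and
\[
u\sum_{i\le m}\tau_i^{-1}\ge\max\{B(\delta)/2,m\}\ge(B(\delta)+m)/3,
\]
which contradicts the definition of $u$.

Thus fewer than $B(\delta)/2$ queries can be both issued and answered within time $u$ of the start, or of a disclosure in the first chain. Their gates are fresh. Conditionally on the past, the next disclosure in this chain therefore takes longer than $u$ with probability at least $1/2$. By comparison with a binomial variable and Hoeffding's inequality, the last label stays hidden through time $K_1u/4$ with probability at least $1-e^{-K_1/8}$. This is at least $1-\theta/4$ for large $C$.

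Suppose $T<\min\{K_1u/4,K_2\tau_1\}$. With probability at least $1-\theta/2$, the true output is blind and both last labels are hidden, so (\ref{eq:big}) holds at $\hat x$. Then
\[
\E\|\nabla f(\hat x)\|\ge\frac{(1-\theta/2)(1-\theta/4)}{1-\theta}\,\eps>\eps .
\]
The same inequality holds for some fixed assignment of the labels. This proves the main bound.

For equal workers, $t(b)=\tau(1+b/n)$. By continuity, some $\delta\in(0,\bar\eps)$ satisfies $1+B(\delta)/n=\bar\eps/(\bar\eps-\delta)$. This common value is at least $\kappa_n(\bar\eps)/2$.
\end{proof}

\subsection{The Proof of Corollary~\ref{cor:tight}}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:fixed}, since $q\,t(B/q)=\min_m(\sum_{i\le m}\tau_i^{-1})^{-1}(B+qm)$.

For the lower bounds, apply Theorem~\ref{thm:lower-fixed}. In case (P), take $\theta=1/(8q)$. Then $\Phi(2\eps)\le2\eps/\sigma\le\theta$ and $B(\bar\eps)=(1-\theta)^{3q}B\ge5B/8$. In case (Log), take $\theta=1/q$. Then $\Phi(2\eps)\le4/q^2\le\theta$ and $\sigma/\bar\eps\in[q-3,q]$. In both cases, replacing $\eps$ by $\bar\eps$ changes $q$ and $B$ by at most absolute factors. The same is then true of $t(B)$ and of the first expression in (\ref{eq:kappa}).

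Finally, $t(B)\le q\,t(B/q)\le q\,t(B)$. If $n\le B/q$, then both $t(B)$ and $q\,t(B/q)$ lie between $B/\sum_i\tau_i^{-1}$ and twice that number.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower-universal}}

At most $M=W(T)$ queries are answered by time $T$, and whether a query will be answered by then is determined when it is issued. Giving these answers immediately can only help. It therefore suffices to consider sequential algorithms with $M$ queries. The number of open gates is then binomial with mean $\pi M$ and variance at most $\pi M$.

\begin{proof}[Proof of part (a)]
Choose $\theta\le1/8$, depending on $p$, such that $(1-\theta)^{-3q}/40<(1-\theta)^2/39.5$. For large $\sigma/\eps$ we have $\Phi(2\eps)\le\theta$. Use the instance of Appendix~\ref{app:fixed} with $\delta=\bar\eps$ and a single chain of length $K_1=\lfloor(1-\theta)^2N/39.5\rfloor$, which (\ref{eq:gap}) permits.

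If $M<NB/40$, then $\pi M\le(1-\theta)^{-3q}N/40$. For large $N$, Chebyshev's inequality shows that fewer than $K_1$ gates open with probability at least $1-\theta/4$. Each disclosure needs an open gate, so the last label stays hidden on this event. As before, $\E\|\nabla f(\hat x)\|>\eps$.
\end{proof}

For part (b), each open gate must be worth a decrease of only about $\eps^2/(2L)$. We subtract a maximum of affine functions from a quadratic. Such maxima are classical in lower bounds for convex optimization \cite{nemirovski}. Here they are indexed by a tree.

\begin{proof}[Proof of part (b)]
Choose $\alpha\in(0,1/8)$ such that
\begin{align}\label{eq:alpha}
(2-\varrho)(1-4\alpha)^{-q}<\frac{2(1-3\alpha)^2}{(1+\alpha)^2}.
\end{align}
Rescaling preserves $N$ and $\sigma/\eps$, so we may assume $L=1$ and $\eps=1-3\alpha$. Then $\Delta=(1-3\alpha)^2N$. Put
\[
K=\big\lfloor2(\Delta-1)/(1+\alpha)^2\big\rfloor,\qquad D=(1+\alpha)\sqrt K,
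\]
and suppose $M<(2-\varrho)NB$. We take $N$ large enough that $K\ge3$.

\paragraph{Part I: The Function Class.}
Take a complete $K$-ary tree of depth $K$ with root $o$. Its other vertices form the label set $\fV$, and $v^-$ is the parent of $v$. Draw independent offsets $\omega_v$ uniformly from $[\alpha^2/2,\alpha^2]$. With the conventions $x_o=1$ and $\ell_o=0$, define
\[
\ell_v(x)=\ell_{v^-}(x)+x_v+\alpha x_{v^-}-\omega_v\quad(v\in\fV),\qquad \ell_\infty(x)=2D(\|x\|-8D).
\]
We have $\nabla\ell_v=e_v+(1+\alpha)\sum_{u\prec v}e_u$, where the sum runs over the strict ancestors of $v$ other than the root. Hence $\|\nabla\ell_v\|\le D$. Also $\ell_v(0)\le\alpha$.

For $\mu\in(0,1]$, let
\[
f(x)=\frac12\|x\|^2-\max_w\Big\{\sum_{v\in\fV\cup\{\infty\}}w_v\ell_v(x)-\frac\mu2\|w\|^2\Big\},
\]
where $w$ ranges over probability vectors. The maximizer $w(x)$ is unique, and $w_v(x)=0$ whenever $\ell_v(x)\le\max_u\ell_u(x)-\mu$. We record two consequences.
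\begin{itemize}[leftmargin=0.5cm]
\item If $\|x\|\le4D$, then $\ell_\infty(x)\le-8D^2$, while $\ell_v(x)\ge-4D$ for children of the root. So $w_\infty(x)=0$.
\item If $\|x\|\ge20D$, then $\ell_\infty(x)\ge D\|x\|+4D^2\ge\ell_v(x)+1$ for every $v\in\fV$. So $w_\infty(x)=1$.
\end{itemize}
By the first of these, $f$ is differentiable also at the origin, and $\nabla f(x)=x-\sum_vw_v(x)\nabla\ell_v(x)$. In particular, $\|\nabla f(x)\|\ge2D\ge1$ when $\|x\|\ge4D$.

The function $\frac12\|x\|^2-f(x)$ is convex, which gives the descent inequality. Moreover, $f(0)\le\mu/2$, $\frac12\|x\|^2-\ell_v(x)\ge-D^2/2-\alpha$ for $v\in\fV$, and $\frac12\|x\|^2-\ell_\infty(x)\ge0$. Hence $f(0)-\inf f\le D^2/2+1\le\Delta$, and Assumption~\ref{asm:f} holds.

\paragraph{Part II: The Oracle Class.}
Let $h(x)=-\sum_{v\in\fV}w_v(x)e_v$, so that $\|h(x)\|\le1$. For large $\sigma/\eps$, Lemma~\ref{lem:gate} applies with $\theta=\alpha$ and $\delta=1/(1-\alpha)$. It gives an admissible oracle with $\pi\le(1-4\alpha)^{-q}/B$.

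Call $x$ \emph{regular} if one of the values $\ell_v(x)$, $v\in\fV\cup\{\infty\}$, exceeds all others by at least $\mu$. Call that $v$ the \emph{winner}. At a regular point the reply is
\begin{align}\label{eq:tree}
G(x;\xi)=
\begin{cases}
x-2Dx/\|x\|,&\text{if the winner is }\infty,\\
x-(1+\alpha)\sum_{u\prec v}e_u-(\xi/\pi)e_v,&\text{if the winner is }v\in\fV.
\end{cases}
\end{align}

\paragraph{Part III: The Time Complexity.}
A \emph{script} is a sequence $(v_1,\dots,v_M)$ in $\fV\cup\{\infty\}$. Each script defines a simulation, and all of these use the same seed and gates as the true run. Start with $S=\{o\}$. If $v_k=\infty$ or $v_k^-\in S$, answer the $k$th query by (\ref{eq:tree}) as if $v_k$ were the winner, reading $0/\|0\|$ as $0$. If in addition $v_k\in\fV$ and the gate is open, disclose $v_k$ and add it to $S$. If $v_k\in\fV$ and $v_k^-\notin S$, stop. The set $S$ is always a subtree containing the root.

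For a fixed script, the queries and the output are independent of the offsets. The difference of any two of the competing values $\ell_v(x)$ contains some offset with coefficient $\pm1$. So each produced point fails to be regular with probability at most $(|\fV|+1)^2\cdot4\mu/\alpha^2$. Lemma~\ref{lem:blind} also applies, with $R'=20D$ and $\beta'=\alpha^2/8$. The number of scripts is finite and does not depend on $\mu$ or $d$. Hence, for small $\mu$ and large $d$, the following event $\mathcal E$ has probability at least $1-\alpha/2$: every point produced under every script is regular and blind.

Consider a regular blind point whose winner is $v\in\fV$. Its norm is less than $20D$. If $v^-\notin S$, then also $v\notin S$, and
\[
\ell_v(x)-\ell_{v^-}(x)\le2\beta'-\alpha^2/2<0,
\]
which is impossible. So $v^-\in S$. By induction on the queries, on $\mathcal E$ the true run coincides with the simulation whose script lists the true winners.

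By (\ref{eq:alpha}) and Chebyshev's inequality, for large $N$ at most $K-2$ gates open with probability at least $1-\alpha/2$. Assume this event and $\mathcal E$. If the winner at $\hat x$ is $\infty$, then $\|\hat x\|>4D$ and $\|\nabla f(\hat x)\|\ge1$. Otherwise the winner $v$ has its parent in $S$. Since $S$ contains at most $K-2$ labels, $v$ has depth at most $K-1$ and has a child $u\notin S$. From $\ell_u(\hat x)\le\ell_v(\hat x)$ we get
\[
\alpha\hat x_v\le\omega_u+\beta'\le2\alpha^2,\qquad\text{and so}\qquad\inner{e_v}{\nabla f(\hat x)}=\hat x_v-1\le-(1-2\alpha).
\]
Therefore $\E\|\nabla f(\hat x)\|\ge(1-\alpha)(1-2\alpha)>1-3\alpha=\eps$. The same holds for some fixed choice of the offsets and the assignment, so the algorithm does not solve $\mathcal C$ in time $T$.
\end{proof}

\end{document}
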